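# Dominating AIC in the growth curve model under a large-(q, n) framework: sharp consistency thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider selection of the degree in a normal growth curve model with fixed dimension $p$, when the number $q$ of groups and the sample size $n$ satisfy $q/n\to d\in(0,d_a)$, $d_a\approx0.797$. AIC is known to be consistent above a threshold on the noncentrality. We determine how far this threshold can be lowered by a rule that is never worse than AIC. For all sufficiently large $n$ we construct a randomized rule that selects the true model at least as often as AIC at every parameter value and has exactly the same overfitting probabilities. Suppose that the true curve has between $2$ and $p-1$ terms and, if it has more than two, that its next-to-last coefficient vector is sufficiently large. Then the rule is consistent above an explicit threshold involving a mutual information. It succeeds with probability tending to one in a range where AIC fails with probability tending to one, unless the leading coefficients look like a centered normal sample. The threshold is optimal among all rules dominating AIC when the standardized leading coefficients are equal or sparse. In general it is optimal among dominating rules that treat the groups symmetrically, when the standardized lower coefficients are common to the groups. A corresponding exact improvement is given for the likelihood ratio test.

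*AMS 2020 subject classification:* primary 62H15; secondary 62C15, 62H12

*Key Words and Phrases:* Admissibility, AIC, Consistency property, Growth curve model, Large-$(q,n)$ framework, Power enhancement.

## 1 Introduction

In the growth curve model of Potthoff and Roy [15], an $n\times p$ observation matrix has the form

$$\mathbf Y=\mathbf A\boldsymbol\Theta\mathbf X+\boldsymbol{\mathcal E}.\tag{1.1}$$

Here $\mathbf A$ is a known $n\times q$ matrix of rank $q$, and $\mathbf X$ is a known $k\times p$ matrix of rank $k$. The rows of $\boldsymbol{\mathcal E}$ are independent $N_p(\mathbf 0,\boldsymbol\Sigma)$, and $\boldsymbol\Theta=(\theta_1,\dots,\theta_k)$ and $\boldsymbol\Sigma>0$ are unknown. The candidate models are

$$M_j:\ \theta_{j+1}=\dots=\theta_k=0,\qquad j=1,\dots,k.$$

For polynomial curves, $M_j$ has degree $j-1$. The true model $M_{j_0}$ is the smallest one that holds. Let $\hat{\boldsymbol\Sigma}_j$ be the MLE under $M_j$, and let $\hat j$ minimize

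$$\mathrm{IC}_j=n\log|\hat{\boldsymbol\Sigma}_j|+nb_nj.\tag{1.2}$$

The choice $b_n=2q/n$ gives AIC (Akaike [1]).

Enomoto, Sakurai and Fujikoshi [5] studied the framework in which $p$ is fixed, $q\to\infty$ and $q/n\to d$. They proved that AIC is consistent if $d<d_a$, where $d_a$ is the positive root of $2d+\log(1-d)=0$, and if the noncentrality matrices are large enough. Let $\gamma\in\mathbb R^q$ be the standardized version of $\theta_{j_0}$, defined in Section 2, and let $|\gamma|^2/n\to\Delta$. For the comparison of $M_{j_0}$ with $M_{j_0-1}$, their condition is

$$\log(1+\Delta)>2d+\log(1-d).\tag{1.3}$$

Other criteria are treated in [6]. Related conditions for multivariate regression are given by Yanagihara, Wakaki and Fujikoshi [16] and Bai, Fujikoshi and Hu [2].

A smaller penalty weakens (1.3), but it also increases overfitting. The purpose of this paper is to find how much of (1.3) can be removed at no cost. We say that a possibly randomized rule $\tilde j$ *dominates* $\hat j$ at sample size $n$ if

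$$P(\tilde j=j_0)\ge P(\hat j=j_0)\quad\text{for every }(\boldsymbol\Theta,\boldsymbol\Sigma).\tag{1.4}$$

No remainder term is allowed. When $p=k=2$, AIC is an admissible $F$-test, and nothing can be gained.

One further measurement per individual changes the answer. Let $\nu$ be the limiting empirical distribution of the entries of $\gamma$. Let $I(\nu)$ be the mutual information between $U\sim\nu$ and $U+\xi$, where $\xi\sim N(0,1)$ is independent of $U$. For $0<d<d_a$ we construct a single rule that dominates AIC for all large $n$ and is consistent when

$$\log(1+\Delta)-2dI(\nu)>d\log\frac{d}{1-e^{-2d}}+(1-d)\{2d+\log(1-d)\}.\tag{1.5}$$

The consistency statement assumes $2\le j_0\le p-1$ and, if $j_0\ge3$, that the preceding coefficient vector is sufficiently large (condition C4 below).

Under the same assumptions we prove two converses. If $\log(1+\Delta)$ is below the right side of (1.5), every dominating rule selects the true model with probability tending to zero. If (1.5) is strictly reversed and the standardized lower coefficients are common to the groups, the same holds for every dominating rule that treats the groups symmetrically.

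The closest work on exact domination is that of Marden and Perlman [13] and Marden [12], who characterized the tests that are admissible among invariant tests. Marden showed that tests based on the likelihood ratio matrix in (1.1) are often inadmissible, and his numerical work suggested that the defect of the likelihood ratio test is not serious. We show that for large $q$ it can be as large as possible.

The device of adding a rejection region of very small null probability is the power enhancement of Fan, Liao and Yao [7]; see also Kock and Preinerstorfer [11]. It increases the size slightly, so it does not give (1.4). Our main step is to repay this increase exactly while keeping the power above that of the original test at every alternative. The entropy statistic in Section 5 follows the idea of Hoeffding [9], and the converses use Stein's change of measure and the method of types (see [3]). Matsuda [14] studies a different kind of inadmissibility, that of the corrected AIC as an estimator of loss.

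Section 2 gives distributional results, and Section 3 proves the main lemma. The rule is constructed in Section 4. Its consistency is proved in Section 5 and the converses in Section 6.

## 2 Preliminaries

We use the usual canonical form (Gleser and Olkin [8]), assuming $n>p+q$ and $q>2p$. Let $\mathbf H$ be an orthogonal matrix whose first $q$ columns are $\mathbf A(\mathbf A'\mathbf A)^{-1/2}$. Let $\mathbf C$ be nonsingular with $\mathbf X\mathbf C=(\mathbf I_k,\mathbf O)$. We identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^n$. By successive regression, the columns of $\mathbf H'\mathbf Y\mathbf C$ satisfy

$$y_i=\sum_{l>i}\beta_{il}y_l+\sigma_i(\gamma_i+\varepsilon_i),\qquad i=1,\dots,p,\tag{2.1}$$

where the $\varepsilon_i$ are independent $N_n(0,\mathbf I)$, $\gamma_i\in\mathbb R^q$, and $\gamma_i=0$ for $i>k$. The parameters $\beta_{il}$, $\sigma_i>0$ and $\gamma_1,\dots,\gamma_k$ vary freely.

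The model $M_j$ holds if and only if $\gamma_i=0$ for all $i>j$. The vector $\gamma$ of Section 1 is $\gamma_{j_0}=(\mathbf A'\mathbf A)^{1/2}\theta_{j_0}/\sigma_{j_0}$. Up to signs, the $\gamma_i$ are the columns of the matrix $\boldsymbol\Gamma$ in [5].

A rule is *symmetric* if its selection probabilities, given the data, are unchanged by permuting the first $q$ rows of $\mathbf H'\mathbf Y\mathbf C$. For groups of equal size, this amounts to relabeling the group means.

Orthonormalize $y_p,y_{p-1},\dots,y_1$ in this order, obtaining $e_p,\dots,e_1$. Let $z_i$ consist of the first $q$ coordinates of $e_i$, and put

$$\mathbf G_i=\mathbf I_q-\sum_{l>i}z_lz_l',\qquad x_i=z_i'\mathbf G_i^{-1}z_i,\qquad t_n=1-e^{-b_n},\qquad d_n=q/n.$$

The $e_i$ are unchanged if each $y_i$ is replaced by $\gamma_i+\varepsilon_i$. Since $|\mathbf G_{i-1}|=|\mathbf G_i|(1-x_i)$ and $\mathbf G_i\le\mathbf I$,

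$$\mathbf G_i\ge\prod_{l>i}(1-x_l)\,\mathbf I.\tag{2.2}$$

Let $s_i$ be the distance of $y_i$ from $\mathbb R^q+\operatorname{span}(y_{i+1},\dots,y_p)$.

For a given $j$, write $r=p-j$, $N=n-r$ and $\mathbf Z=(z_j,\dots,z_p)$. Let $\mathcal S\subset\mathbb R^q$ be the column space of $\mathbf Z$. We denote by $P_\mu$ and $\mathrm E_\mu$ the law of $\mathbf Z$ and its expectation under $M_j$ with $\gamma_j=\mu$.

**Lemma 2.1.** (i) *For $2\le i\le k$,*

$$\mathrm{IC}_{i-1}-\mathrm{IC}_i=n\{-\log(1-x_i)-b_n\}.\tag{2.3}$$

*Thus $M_i$ is preferred to $M_{i-1}$ exactly when $x_i>t_n$.*

(ii) *The squared distance of $y_i$ from $\operatorname{span}(y_{i+1},\dots,y_p)$ is $s_i^2/(1-x_i)$. Given $y_{i+1},\dots,y_p$, the variable $x_i/(1-x_i)$ is a ratio of independent variables $\chi^2_q(\gamma_i'\mathbf G_i\gamma_i)/\chi^2_{n-q-p+i}$.*

(iii) *Under $P_0$, the vectors $\mathbf G_i^{-1/2}z_i$, $i\ge j$, are independent and spherically symmetric, and $x_i\sim\mathrm{Beta}(q/2,(n-q-p+i)/2)$. The density of $\mathbf Z$ is proportional to $|\mathbf I-\mathbf Z\mathbf Z'|^{(n-q-r-2)/2}$ on $\mathbf Z\mathbf Z'<\mathbf I$.*

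*Proof.* By Lemma 2.1 of [5], $|\hat{\boldsymbol\Sigma}_i|$ is a factor free of $i$ divided by Wilks' ratio for $y_{i+1},\dots,y_p$. This ratio is $|\mathbf G_i|$, which gives (i). Part (ii) is the usual $F$-test for $\gamma_i$ in the regression (2.1).

Under $P_0$, each $e_i$, $i\ge j$, is conditionally uniform on the unit sphere orthogonal to $e_{i+1},\dots,e_p$. This gives the first assertion of (iii). It also shows that $\mathbf Z$ is a block of a Haar orthogonal matrix, whose density is given in Eaton [4, Chapter 7]. □

Define

$$g(y)=\frac{\mathrm E|y+\xi|^{N-1}}{\mathrm E|\xi|^{N-1}},\quad \xi\sim N(0,1),\qquad \Psi(\mu,\mathbf Z)=e^{|\mathbf Z'\mu|^2/2}g(\mu'z_j).$$

The function $g$ is even and convex, with $g(0)=1$. Hence $\Psi\ge1$. Homogeneity and the heat equation give $g''+yg'=(N-1)g$. Both terms on the left are nonnegative, so $yg'\le(N-1)g$ and $g''\le(N-1)g$. Integrating the second inequality and using that $g$ increases in $|y|$, we obtain

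$$0\le yg'(y)\le(N-1)\min(1,y^2)g(y),\qquad g(y)\le e^{(N-1)y^2/2}.\tag{2.4}$$

**Lemma 2.2.** (i) *For every bounded $f$ with $f(-\mathbf Z)=f(\mathbf Z)$,*

$$\mathrm E_\mu f=e^{-|\mu|^2/2}\,\mathrm E_0[f(\mathbf Z)\Psi(\mu,\mathbf Z)].$$

(ii) *Fix $\mathbf Z$, and let $\langle\cdot\rangle$ denote the average over $\{\mu\in\mathcal S:|\mu|^2=\rho\}$. Then for every $w\in\mathcal S$,*

$$\langle(\mu'w)^2\Psi\rangle\ge\frac{\rho|w|^2}{n+\rho}\langle\Psi\rangle,\qquad \langle\Psi\rangle-1\le n\min(1,\rho)\langle\Psi\rangle.\tag{2.5}$$

*Proof.* We may take $\beta_{il}=0$ and $\sigma_i=1$. The likelihood ratio of $(y_j,\dots,y_p)$ is then $\exp(\mu'y_j-|\mu|^2/2)$. Write $y_j=\sum_{i\ge j}\omega_ie_i$. When $\mu=0$, the $\omega_i$ are independent of each other and of $(e_j,\dots,e_p)$, with $\omega_j\sim\chi_N$ and the others standard normal.

The likelihood ratio of $\mathbf Z$ is therefore $e^{-|\mu|^2/2}\mathrm E_\omega\exp(\mu'\mathbf Z\omega)$. Completing the square gives $\mathrm E\cosh(y\chi_N)=e^{y^2/2}g(y)$. Hence $\mathrm E_\omega\cosh(\mu'\mathbf Z\omega)=\Psi$, which proves (i).

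Put $D=r+1=\dim\mathcal S$. For $v\in\mathcal S$,

$$\langle\cosh\mu'v\rangle=\sum_{l\ge0}c_l|v|^{2l},\qquad c_l=\frac{(\rho/4)^l}{l!\,(D/2)_l}.$$

The second derivative of $|v|^{2l}$ along $w$ is at least $2l|v|^{2l-2}|w|^2$, and $2(l+1)c_{l+1}=\rho c_l/(D+2l)$. Differentiate twice, put $v=\mathbf Z\omega$, and take expectations. With the probability weights $\pi_l=c_l\mathrm E|\mathbf Z\omega|^{2l}/\langle\Psi\rangle$, this gives

$$\langle(\mu'w)^2\Psi\rangle\ge\rho|w|^2\langle\Psi\rangle\sum_l\frac{\pi_l}{D+2l}.$$

By (2.4) and $\mathbf Z\mathbf Z'\le\mathbf I$,

$$\sum_l2l\pi_l=\frac{\mathrm d}{\mathrm ds}\log\langle\Psi(s\mu,\mathbf Z)\rangle\Big|_{s=1}\le\rho+N-1.$$

Since $D+N-1=n$, Jensen's inequality gives the first part of (2.5). The second follows from $\Psi\le e^{n\rho/2}$. □

## 3 An exchange lemma

Our first two assumptions are as follows.

**C1** (The framework): $2\le k\le p$ are fixed, and $q/n\to d\in(0,1)$.

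**C2** (The penalty): $b_n\to b<\infty$, and $t_n\ge d_n-O(n^{-1/2})$.

AIC satisfies C2 when $d<d_a$. Below, $c$ and $C$ are positive constants that depend on neither $n$ nor the unknown parameters.

Fix $j$ with $2\le j\le\min(k,p-1)$, and put $\alpha_j=P_0(x_j>t_n)$. Define

$$\begin{aligned}
\mathcal A_j&=\{x_i<t_n\text{ for }j\le i\le k\},\\
\mathcal B_j&=\{t_n<x_j<t_n+n^{-5},\quad |z_j'\mathbf G_{j+1}^{-1}z_{j+1}|\le n^{-3},\\
&\qquad d/2<x_i<t_n-n^{-1/2}\text{ for }j<i\le p\}.
\end{aligned}$$

Among $M_{j-1},\dots,M_k$, the criterion chooses $M_{j-1}$ on $\mathcal A_j$ and $M_j$ on $\mathcal B_j$. The next lemma exchanges decisions between these sets. The exchange saves null probability $\epsilon$, and costs less power than any sign-symmetric set of that probability supplies.

**Lemma 3.1.** *Assume* C1 *and* C2*. For all sufficiently large $n$ and every $\epsilon\in[0,n^{-14}\alpha_j]$, there are functions $\varphi_\pm(\mathbf Z)$ with*

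$$0\le\varphi_+\le n^{-1}1_{\mathcal A_j},\qquad 0\le\varphi_-\le1_{\mathcal B_j},$$

*invariant under left multiplication of $\mathbf Z$ by orthogonal matrices, such that*

$$\mathrm E_\mu[(\varphi_+-\varphi_-)h(\mathcal S)]\ge-\epsilon e^{-|\mu|^2/2}\,\mathrm E_0h(\mathcal S)\tag{3.1}$$

*for every $\mu\in\mathbb R^q$ and every bounded measurable $h>0$. Equality holds if and only if $\mu=0$.*

*Proof.* Write $\mathcal B=\mathcal B_j$, $z=z_j$, $w=z_{j+1}$ and $\mathbf G=\mathbf G_{j+1}$. Let $\mathbf V=(z,w)'\mathbf G^{-1}(z,w)$ and $\mathbf Q=(\mathbf I_2-\mathbf V)^{-1}$. Then

$$V_{22}=x_{j+1},\qquad Q_{11}=(1-x_j)^{-1},\qquad|\mathbf I-\mathbf Z\mathbf Z'|=|\mathbf G||\mathbf I_2-\mathbf V|.$$

*Step 1: the probability of $\mathcal B$.* By Lemma 2.1(iii), C2 and the central limit theorem, the conditions on $x_i$, $i>j$, have probability at least $c$.

The density of $x_j$ at $t_n$ is at least $c\alpha_j$. This is immediate if $t_n$ exceeds the mode. Otherwise $t_n=d_n+O(n^{-1/2})$, and the density is bounded below. The logarithmic derivative of the density is $O(n)$ near $t_n$, so the condition on $x_j$ has probability at least $cn^{-5}\alpha_j$.

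Finally, $V_{12}$ is the inner product of $\mathbf G_j^{-1/2}z$ and $\mathbf G_j^{1/2}\mathbf G^{-1}w$. Both have length at most one, and the direction of the first is uniform given $x_j,z_{j+1},\dots,z_p$. Hence $|V_{12}|\le n^{-3}$ has conditional probability at least $n^{-3}$. Therefore

$$P_0(\mathcal B)\ge cn^{-8}\alpha_j.\tag{3.2}$$

*Step 2: two maps from $\mathcal B$ into $\mathcal A_j$.* Put $\tilde w=(1+n^{-1})^{1/2}w$ and $\tau=n^{-2}$. Let $T_\pm$ replace the first two columns of $\mathbf Z$ by

$$z\cos\tau\pm\tilde w\sin\tau,\qquad\mp z\sin\tau+\tilde w\cos\tau.$$

These maps preserve $\mathcal S$ and commute with left multiplication.

Let $\mathbf Z\in\mathcal B$. After $w$ is replaced by $\tilde w$, the matrix $\mathbf I_2-\mathbf V$ remains uniformly positive definite. Its inverse $\tilde{\mathbf Q}$ satisfies

$$\tilde Q_{11}=(1-t_n)^{-1}+O(n^{-5}),\qquad\tilde Q_{12}=O(n^{-3}),\qquad\tilde Q_{11}-\tilde Q_{22}\ge\tfrac12n^{-1/2}.$$

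After the rotation, the $(1,1)$ entry is

$$\tilde Q_{11}-(\tilde Q_{11}-\tilde Q_{22})\sin^2\tau\pm\tilde Q_{12}\sin2\tau\le\frac1{1-t_n}-\frac13n^{-9/2}+O(n^{-5}).$$

So the new $x_j$ is less than $t_n$. The value of $x_{j+1}$ changes by $O(n^{-1})$, and the later $x_i$ do not change. Thus $T_\pm\mathcal B\subset\mathcal A_j$.

Let $\psi$ be the density, with respect to $P_0$, of the average of the images of $P_0|_{\mathcal B}$ under $T_+$ and $T_-$. The Jacobian of $T_\pm$ exceeds one, and $|\mathbf I-\mathbf Z\mathbf Z'|$ changes by a factor $1+O(n^{-1})$. Lemma 2.1(iii) gives $\psi\le C$. Define

$$\varphi_+=n^{-2}\psi,\qquad\varphi_-=\{n^{-2}+\epsilon/P_0(\mathcal B)\}1_{\mathcal B}.$$

By (3.2), $\epsilon/P_0(\mathcal B)\le Cn^{-6}$. These functions therefore have the stated bounds and invariance.

*Step 3: the maps increase the averaged likelihood.* The function $\Psi$ depends on $\mu$ only through its projection on $\mathcal S$. Let $\rho$ be the squared length of this projection, and put $\ell=\min(1,\rho)$. By the convexity of $g$ and (2.4),

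$$\tfrac12\sum_\pm g(\mu'z\cos\tau\pm\mu'\tilde w\sin\tau)\ge g(\mu'z\cos\tau)\ge(1-n^{-3}\ell)g(\mu'z).$$

Also $|(T_\pm\mathbf Z)'\mu|^2=|\mathbf Z'\mu|^2+(\mu'w)^2/n$. Thus $\Psi^*=\frac12\sum_\pm\Psi(\mu,T_\pm\mathbf Z)$ satisfies

$$\Psi^*\ge(1-n^{-3}\ell)\Big\{1+\frac{(\mu'w)^2}{2n}\Big\}\Psi.$$

On $\mathcal B$, (2.2) gives $|w|^2\ge(1-t_n)^pd/2$. The first inequality in (2.5) now yields, for large $n$,

$$\langle\Psi^*\rangle\ge(1+cn^{-2}\ell)\langle\Psi\rangle.\tag{3.3}$$

*Step 4: integration.* The measure $P_0|_{\mathcal B}$ is left orthogonally invariant. So $\mathcal S$ is uniform given $\mathcal B$. Given $\mathcal S$ as well, the law of $\mathbf Z$ is invariant under orthogonal maps of $\mathcal S$. We may therefore replace $\Psi$ and $\Psi^*$ by their spherical averages when integrating against $h(\mathcal S)$.

By Lemma 2.2(i), the left side of (3.1) minus the right side equals

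$$e^{-|\mu|^2/2}\int_{\mathcal B}h(\mathcal S)\Big[n^{-2}(\langle\Psi^*\rangle-\langle\Psi\rangle)-\frac{\epsilon}{P_0(\mathcal B)}(\langle\Psi\rangle-1)\Big]\mathrm dP_0.$$

The bracket is zero when $\mu=0$. By (3.3) and (2.5), it is always at least $(cn^{-4}-Cn^{-5})\ell\langle\Psi\rangle$. If $\mu\ne0$, then $\ell>0$ almost surely. This completes the proof. □

We first apply the lemma to the likelihood ratio test (LRT) of $M_{j-1}$ against $M_j$, which rejects for large $x_j$.

**Theorem 3.2.** *Assume* C1*, and fix $\alpha\in(0,1)$ and $2\le j\le\min(k,p-1)$. For all sufficiently large $n$, the following holds for every Borel set $E=-E\subset\mathbb R^q$ with $P_0(z_j\in E)\le\alpha n^{-14}$. There is a randomized test such that*

1. *its rejection probability is exactly $\alpha$ throughout $M_{j-1}$;*
2. *its power exceeds that of the level $\alpha$ LRT at every alternative;*
3. *its power is at least $P_\mu(\text{the LRT rejects, or }z_j\in E)-2/n$.*

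*Proof.* Take $k=j$, and let $t_n$ be the upper $\alpha$ point of $x_j$, so that C2 holds. Put $F=\{z_j\in E\}\cap\mathcal A_j$ and $\epsilon=(1-n^{-1})P_0(F)$. Use the test function

$$1_{\{x_j>t_n\}}+(1-n^{-1})1_F+\varphi_+-\varphi_-.$$

Lemma 2.2(i) gives $P_\mu(F)\ge e^{-|\mu|^2/2}P_0(F)$. All three assertions now follow from (3.1) with $h=1$. □

For example, let $E$ be the set of vectors having a coordinate whose square exceeds $32n^{-1}\log n$. Its null probability is at most $2qn^{-16}$, by the standard bound for spherical caps. Let $\mu$ have a single nonzero entry, equal to $(33\log n)^{1/2}$. Then $P_\mu(z_j\in E)\to1$, so the dominating test has power tending to $1$. The power of the LRT tends to $\alpha$, because $|\mu|^2=o(\sqrt n)$.

The restriction $j<p$ is necessary in Theorem 3.2. For $j=p$, the LRT is the ordinary $F$-test based on $y_p$, which is admissible (see Kiefer and Schwartz [10]). For fixed values of their own parameters in (2.1), the other columns serve only as randomization.

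## 4 Modification of AIC

With more than two candidates there is a further difficulty. An exchange between $M_{j-1}$ and $M_j$ is available only when the smaller models lose. The conditional probability of that event depends on $\mathbf Z$ and on the unknown lower coefficients. We balance this dependence by means of two auxiliary random subspaces.

Let $\mathcal T$ be a subspace with $\mathcal S\subset\mathcal T\subset\mathbb R^q$ and $\dim\mathcal T\le2p$. Let $\mathcal T^\perp$ be its orthogonal complement in $\mathbb R^q$. For $j\ge3$, say that *$\mathcal T$ passes* if

$$|\mathbf P_{\mathcal T^\perp}y_{j-1}|^2>e^{kb_n}s_{j-1}^2,\tag{4.1}$$

where $\mathbf P$ denotes orthogonal projection. For $j=2$, every $\mathcal T$ passes.

The space $\mathcal T^\perp$ lies in $\mathbb R^q$ and is orthogonal to $y_j,\dots,y_p$. This has two consequences.

(a) Condition (4.1) implies $-\log(1-x_{j-1})>kb_n$, by Lemma 2.1(ii). By (2.3), $M_{j-1}$ is then preferred to every smaller model.

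(b) Given $y_j,\dots,y_p$ and $\mathcal T$, the two sums of squares in (4.1), divided by $\sigma_{j-1}^2$, are independent $\chi^2_{q-\dim\mathcal T}(|\mathbf P_{\mathcal T^\perp}\gamma_{j-1}|^2)$ and $\chi^2_{n-q-r-1}$. For given parameters, the conditional probability of passing is therefore a positive function $\pi(\mathcal T)$ of $\mathcal T$ alone.

For each $2\le j\le\min(k,p-1)$, choose a Borel set $E_j\subset\mathbb R^q$ with

$$E_j=-E_j,\qquad P_0(z_j\in E_j)\le n^{-14}\alpha_j.\tag{4.2}$$

Put $F_j=\{z_j\in E_j\}\cap\mathcal A_j$. Take $\varphi_\pm$ from Lemma 3.1 with $\epsilon=(1-n^{-1})P_0(F_j)$.

Independently of the data and of each other, draw two subspaces of dimension $r+1$. The first, $\mathcal U_0$, is uniform. The second, $\mathcal U_1$, has the $P_0$-law of $\mathcal S$ given $F_j$, or is uniform if $P_0(F_j)=0$. The rule $\hat j^*$ is obtained from $\hat j$ by the following mutually exclusive moves.

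1. With probability $(1-n^{-1})1_{F_j}$, replace $j-1$ by $j$, provided $\mathcal S+\mathcal U_0$ passes.
2. With probability $\varphi_+(\mathbf Z)$, replace $j-1$ by $j$, provided $\mathcal S+\mathcal U_1$ passes.
3. With probability $\varphi_-(\mathbf Z)$, replace $j$ by $j-1$, provided $\mathcal S+\mathcal U_1$ passes.

By (a), the value being replaced is indeed $\hat j$. Moves at indices $j<j'$ cannot both apply for large $n$. The first requires $x_{j'-1}<t_n+n^{-5}$, and the second requires $x_{j'-1}>1-e^{-kb_n}$. If the $E_j$ are invariant under permutations of coordinates, $\hat j^*$ is symmetric.

**Theorem 4.1.** *Assume* C1*,* C2 *and* (4.2)*. There is an $n_0$, not depending on $(\boldsymbol\Theta,\boldsymbol\Sigma)$, such that for $n\ge n_0$ and all parameter values,*

$$P(\hat j^*=j_0)\ge P(\hat j=j_0),\qquad P(\hat j^*=i)=P(\hat j=i)\quad(i>j_0).$$

*If $2\le j_0\le p-1$, the inequality is strict and, with $j=j_0$,*

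$$P(\hat j^*=j)\ge P(\hat j=j)+P(F_j,\ \mathcal S+\mathcal U_0\text{ passes})-2/n.\tag{4.3}$$

*Proof.* Let $D_j$ be the net probability moved from $j-1$ to $j$, with $D_j=0$ at indices where no move is defined. Suppose that $M_j$ holds with $\gamma_j=\mu$. Put $h_a(\mathcal S)=\mathrm E[\pi(\mathcal S+\mathcal U_a)\mid\mathcal S]$ for $a=0,1$. By (b),

$$D_j=(1-n^{-1})\mathrm E_\mu[1_{F_j}h_0(\mathcal S)]+\mathrm E_\mu[(\varphi_+-\varphi_-)h_1(\mathcal S)].\tag{4.4}$$

The choice of the two auxiliary laws gives

$$(1-n^{-1})\mathrm E_0[1_{F_j}h_0(\mathcal S)]=\epsilon\,\mathrm E\,\pi(\mathcal U_1+\mathcal U_0)=\epsilon\,\mathrm E_0h_1(\mathcal S).$$

Since $\Psi\ge1$, the first term in (4.4) is at least $\epsilon e^{-|\mu|^2/2}\mathrm E_0h_1$, with equality at $\mu=0$. Lemma 3.1 shows that $D_j=0$ if $\mu=0$ and $D_j>0$ otherwise.

In particular, $D_i=0$ for all $i>j_0$. Since $P(\hat j^*=i)-P(\hat j=i)=D_i-D_{i+1}$, the comparisons follow. The second term in (4.4) is at least $-\epsilon\ge-1/n$, which gives (4.3). □

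## 5 Consistency of the modified rule

We add two assumptions.

**C3** (No asymptotic overfitting): $b>-\log(1-d)$.

**C4** (The true model): $j_0$ is fixed, $2\le j_0\le\min(k,p-1)$, and $|\gamma_{j_0}|^2/n\to\Delta\in(0,\infty)$. The empirical distribution of the entries of $\gamma_{j_0}$ converges weakly to $\nu$. If $j_0\ge3$, then also

$$\liminf|\gamma_{j_0-1}|^2/n>K(1+\Delta),\qquad K=8(b+1)e^{2pb}/d.$$

For AIC, C3 is the condition $d<d_a$. The last part of C4 ensures that only the leading term is in doubt. The second moment of $\nu$ is at most $\Delta/d$, and may be smaller.

Write $H(f)=-\int f\log f$, and let $\phi$ be the standard normal density. Then $I(\nu)=H(\nu*\phi)-\frac12\log(2\pi e)$. Put

$$R=\log(1+\Delta)-2dI(\nu),\qquad\kappa_n=d_n\log\frac{d_n}{t_n}+(1-d_n)\log\frac{1-d_n}{1-t_n},\qquad\kappa=\lim\kappa_n.$$

For AIC, $\kappa$ is the right side of (1.5). Under C3, Stirling's formula applied to the beta density gives

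$$P_0(x_i>t_n)=\exp\{-n\kappa_n/2+O(\log n)\},\qquad j\le i\le p.\tag{5.1}$$

We now specify the sets $E_j$. Divide the real line into cells of width $\delta=n^{-1/4}$, centered at the multiples of $\delta$. For $z\in\mathbb R^q$ with $|z|<1$, let $m_l$ be the number of coordinates of $\sqrt n z$ in cell $l$. Define

$$\hat H(z)=-\sum_l\frac{m_l}q\log\frac{m_l}{q\delta},\qquad\hat R(z)=(1-d_n)\log\frac{1-d_n}{1-|z|^2}+d_n\{\log(2\pi e)-2\hat H(z)\},$$

and take

$$E_j=\{z:\ |z|^2\le t_n,\ \hat R(z)>\kappa_n+n^{-1/5}\}.\tag{5.2}$$

Assigning each endpoint to the cell nearer zero makes $E_j=-E_j$.

**Theorem 5.1.** *Assume* C1–C3*.*

(i) *The rule $\hat j^*$ defined by* (5.2) *is symmetric and dominates $\hat j$ for all large $n$. Under* C4*, if $R>\kappa$, then $P(\hat j^*=j_0)\to1$.*

(ii) *For any prescribed unit vectors $u_n\in\mathbb R^q$, there is a rule that dominates $\hat j$ for all large $n$ and is consistent whenever* C4 *holds, $\gamma_{j_0}$ is proportional to $u_n$, and $\log(1+\Delta)>\kappa$.*

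*Proof.* We first verify (4.2). Under $P_0$, $z_j$ consists of $q$ coordinates of a uniform unit vector in $\mathbb R^n$. By Stirling's formula, on $|z|^2\le t_n$ the density of $\sqrt nz_j$ at $\sqrt nz$ is

$$\frac{\Gamma(n/2)(1-|z|^2)^{(n-q-2)/2}}{(\pi n)^{q/2}\Gamma((n-q)/2)}=\exp\{-q\hat H(z)-n\hat R(z)/2+O(\log n)\}.$$

On the set with given counts $(m_l)$, the function $e^{-q\hat H}$ is a product of $q$ copies of one histogram density. Its integral over that set is at most one. At most $3n^{3/4}$ cells meet $[-\sqrt n,\sqrt n]$, so there are at most $(q+1)^{3n^{3/4}}$ count vectors. Therefore

$$P_0(z_j\in E_j)\le\exp\{-n\kappa_n/2-n^{4/5}/2+O(n^{3/4}\log n)\}.$$

Together with (5.1), this gives (4.2) for large $n$, and Theorem 4.1 applies.

Now assume C4. Put $j=j_0$ and $v=\gamma_j+\varepsilon_j$. Then $|v|^2/n\to1+\Delta$ in probability. The projection of $v$ on $\operatorname{span}(e_{j+1},\dots,e_p)$ has length $O_p(1)$. Hence

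$$1-|z_j|^2\to(1-d)/(1+\Delta)\quad\text{in probability}.$$

Also, the empirical distribution of $\sqrt nz_j$ converges weakly in probability to the law of $(U+\xi)/\sqrt{1+\Delta}$, where $U\sim\nu$ and $\xi\sim N(0,1)$ are independent. Let $f$ be the density of this law.

For $0<\eta<1$, let $f_\eta$ be the mixture of $f$ and the Cauchy density with weights $1-\eta$ and $\eta$. Let $\bar f_\eta$ be its average over each cell. The histogram maximizes the likelihood among densities that are constant on cells. Thus

$$\hat H(z_j)\le-\frac1q\sum_{a=1}^q\log\bar f_\eta(\sqrt nz_{ja})\ \to\ -\int f\log f_\eta\le H(f)-\log(1-\eta).$$

The convergence in probability holds because $\log f_\eta$ is continuous and grows at most logarithmically in absolute value, while the empirical second moments are at most $n/q$. Since $H(f)=I(\nu)+\frac12\log\{2\pi e/(1+\Delta)\}$, we get $\hat R(z_j)\ge R-o_p(1)$. As $|z_j|^2\le x_j$ and $R>\kappa$,

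$$P(\mathcal A_j\setminus F_j)\to0.\tag{5.3}$$

Next we show that $\mathcal T=\mathcal S+\mathcal U_0$ passes with probability tending to one. Let $j\ge3$. The space $\mathcal T$ is spanned by the projection of $v$ on $\mathbb R^q$ and by $2r+1$ independent standard normal vectors. After normalization, these vectors are asymptotically orthonormal. For any deterministic unit vector $u$, it follows that

$$|\mathbf P_{\mathcal T}u|^2\le\Delta/(d+\Delta)+o_p(1).$$

By C4, $|\mathbf P_{\mathcal T^\perp}\gamma_{j-1}|^2\ge dKn$ with probability tending to one. Since $dK>e^{kb}$, the claim follows from property (b).

By (5.1), $x_i<t_n$ for all $i>j$ with probability tending to one. When this occurs and $\mathcal T$ passes, almost surely either $\hat j=j$ or $\mathcal A_j$ occurs. Now (4.3) and (5.3) prove (i).

For (ii), use $E_j=\{z:(u_n'z)^2>1-\exp(-\kappa_n-n^{-1/5})\}$. Under $P_0$, $(u_n'z_j)^2$ is $\mathrm{Beta}(1/2,(n-1)/2)$. The null probability of $E_j$ is thus $\exp\{-n\kappa_n/2-n^{4/5}/2+O(\log n)\}$, and (4.2) holds. Under the stated alternatives, $(u_n'z_j)^2\to\Delta/(1+\Delta)>1-e^{-\kappa}$. This gives (5.3), and the rest is unchanged. □

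## 6 Optimality of the thresholds

**Theorem 6.1.** *Assume* C1–C4*. Let $\tilde j$ be any sequence of possibly randomized rules that dominates $\hat j$ for all large $n$. Then $P(\tilde j=j_0)\to0$ in each of the following cases:*

(i) *$\log(1+\Delta)<\kappa$;*

(ii) *$R<\kappa$, the rules are symmetric, and $\gamma_1,\dots,\gamma_{j_0-1}$ are multiples of $\mathbf 1_q$.*

*Proof.* Put $j=j_0$ and $\gamma=\gamma_j$. Let $\mathbb P_\gamma$ be the true law of all the data. Define $\mathbb P^\circ$ by replacing $\gamma_j$ by $0$ and $\sigma_j^2$ by $(1+\Delta)\sigma_j^2$ in (2.1), keeping the other parameters. Under $\mathbb P^\circ$ the true model is $M_{j-1}$.

We first bound the error probability of $\hat j$ under $\mathbb P^\circ$. By (5.1), the probability that $x_i\ge t_n$ for some $i\ge j$ is at most $e^{-n\kappa/2+o(n)}$. Outside this event $\hat j\le j-1$, which settles the case $j=2$.

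For $j\ge3$, outside the same event, (2.2) and C4 show that the conditional noncentrality of $x_{j-1}$ satisfies $\lambda\ge8(b+1)e^{pb_n}n$ for large $n$. Underfitting requires $-\log(1-x_{j-1})\le kb_n$. By Lemma 2.1(ii), its conditional probability is at most

$$P\{\chi^2_q(\lambda)\le\lambda/4\}+P\{\chi^2_n\ge2(b+1)n\}\le e^{-\lambda/8}+2^{n/2}e^{-(b+1)n/2}\le2e^{-nb/2}.$$

Since $\kappa\le b$, domination gives

$$\mathbb P^\circ(\tilde j=j)\le\mathbb P^\circ(\hat j\ne j-1)\le e^{-n\kappa/2+o(n)}.\tag{6.1}$$

Let $v=(y_j-\sum_{l>j}\beta_{jl}y_l)/\sigma_j$, computed with the true parameters. Only the conditional law of $y_j$ has been changed. Hence, under $\mathbb P_\gamma$,

$$\log\frac{\mathrm d\mathbb P_\gamma}{\mathrm d\mathbb P^\circ}=\frac n2\log(1+\Delta)-\frac{|v-\gamma|^2}2+\frac{|v|^2}{2(1+\Delta)}=\frac n2\log(1+\Delta)+o_p(n).$$

For every $\eta>0$ it follows that

$$\mathbb P_\gamma(\tilde j=j)\le o(1)+e^{n\{\log(1+\Delta)+\eta\}/2}\,\mathbb P^\circ(\tilde j=j).$$

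With (6.1), this proves (i).

For (ii), round the entries of $\gamma$ to multiples of $n^{-1/4}$. Call the result $\tilde\gamma$ and its empirical distribution $\nu_n$. Then $|\gamma-\tilde\gamma|^2\le\sqrt n$ and $\nu_n\to\nu$ weakly. The support of $\nu_n$ has $O(n^{3/4})$ points.

Let $\mathbb Q$ be the mixture of the laws $\mathbb P_\mu$ in which the entries of $\mu$ are independent with law $\nu_n$. Then

$$\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P^\circ}=\sum_{a\le q}\log(\nu_n*\phi)(v_a)+\sum_{a>q}\log\phi(v_a)+\frac n2\log\{2\pi(1+\Delta)\}+\frac{|v|^2}{2(1+\Delta)}.$$

The densities $\nu_n*\phi$ are bounded and converge uniformly to $\nu*\phi$. Truncate their logarithms from below, apply the law of large numbers, and then remove the truncation. Under $\mathbb P_\gamma$ this bounds the first sum by $-qH(\nu*\phi)+o_p(n)$. The whole expression is therefore at most $nR/2+o_p(n)$.

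Choose $R'\in(R,\kappa)$. The event

$$\mathcal C_n=\{\mathrm d\mathbb Q/\mathrm d\mathbb P^\circ\le e^{nR'/2}\}$$

is invariant under permutations of the first $q$ rows, and $\mathbb P_\gamma(\mathcal C_n)\to1$.

Suppose that $\mathbb P_\gamma(\tilde j=j)$ stays bounded away from zero along a subsequence. Since $\log(\mathrm d\mathbb P_\gamma/\mathrm d\mathbb P_{\tilde\gamma})=o_p(n)$ under $\mathbb P_\gamma$, we have $\mathbb P_{\tilde\gamma}(\tilde j=j,\ \mathcal C_n)\ge e^{-o(n)}$. By symmetry and the assumption on the lower coefficients, this probability is the same for every permutation of $\tilde\gamma$.

A sample of size $q$ from $\nu_n$ has empirical distribution exactly $\nu_n$ with probability at least $(q+1)^{-O(n^{3/4})}$; see [3, Section 11.1]. Hence $\mathbb Q(\tilde j=j,\ \mathcal C_n)\ge e^{-o(n)}$, and

$$\mathbb P^\circ(\tilde j=j)\ge e^{-nR'/2-o(n)}.$$

This contradicts (6.1). □

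We now compare the thresholds with that of AIC. By Lemma 2.1(ii), $x_{j_0}\to x=(d+\Delta)/(1+\Delta)$ in probability. Condition (1.3) says that $x>1-e^{-2d}$. If it is strictly reversed, AIC selects the true model with probability tending to zero.

The maximum entropy property of the normal law gives

$$R\ge\log(1+\Delta)-d\log(1+\Delta/d)=d\log\frac dx+(1-d)\log\frac{1-d}{1-x},$$

with equality only for $\nu=N(0,\Delta/d)$. The right side increases in $x>d$ and equals $\kappa$ at $x=1-e^{-2d}$. Thus (1.5) coincides with (1.3) for this normal law.

For every other $\nu$, (1.5) holds strictly at the boundary of (1.3). Shrinking $\gamma_{j_0}$ by a constant factor does not increase $I(\nu)$. Under C4 there is therefore an interval of signal strengths on which

$$P(\hat j=j_0)\to0,\qquad P(\hat j^*=j_0)\to1.$$

If the entries of $\gamma_{j_0}$ are all equal, or only $o(q)$ of them are nonzero, then $I(\nu)=0$. In these cases Theorems 5.1(i) and 6.1(i) show that $\hat j^*$ has the lowest threshold of any rule dominating AIC. Table 1 evaluates the two thresholds.

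**Table 1.** Thresholds for $\log(1+\Delta)$ when $I(\nu)=0$

| $d$ | 0.1 | 0.2 | 0.5 | 0.7 |
|---|---|---|---|---|
| AIC, from (1.3) | 0.095 | 0.177 | 0.307 | 0.196 |
| Best dominating rule, from (1.5) | 0.026 | 0.042 | 0.036 | 0.007 |

## 7 Concluding remarks

Under C1–C4, the requirement of never being worse than a criterion (1.2) limits consistency through one number, the overfitting exponent $\kappa/2$. Apart from the case of equality, some dominating rule is consistent at a given sequence of parameters if and only if $\log(1+\Delta)>\kappa$. A single symmetric rule achieves consistency without knowing the direction of the coefficients, at the further price $2dI(\nu)$. Symmetric dominating rules cannot avoid this price when the standardized lower coefficients are common to the groups.

The domination is exact and uniform in the parameters, but it is proved only for sufficiently large $n$. The exponent $14$ and the constant $K$ have not been optimized, and we make no claim of a useful gain in moderate samples.

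The proofs use normality and a nonrandom penalty. They cover the leading penalty $b_n=2q/(n-q)$ of the MAIC in [5], but not its lower-order terms. The best thresholds when $j_0=p\ge3$, when several successive coefficient vectors are weak, or when $p$ grows with $n$ are not determined here.

## References

[1] H. Akaike, Information theory and an extension of the maximum likelihood principle, in *2nd International Symposium on Information Theory* (eds. B. N. Petrov and F. Csáki), 267–281, Akadémiai Kiadó, Budapest, 1973.

[2] Z. Bai, Y. Fujikoshi and J. Hu, *Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression*, arXiv:1810.12609.

[3] T. M. Cover and J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, Hoboken, 2006.

[4] M. L. Eaton, Group Invariance Applications in Statistics, Institute of Mathematical Statistics, Hayward, 1989.

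[5] R. Enomoto, T. Sakurai and Y. Fujikoshi, *Consistency of AIC and its modification in the growth curve model under a large-$(q,n)$ framework*, Technical Report 13-12, Hiroshima Statistical Research Group, 2013.

[6] R. Enomoto, T. Sakurai and Y. Fujikoshi, *Consistency properties of AIC, BIC, $C_p$ and their modifications in the growth curve model under a large-$(q,n)$ framework*, SUT J. Math. **51** (2015), 59–81.

[7] J. Fan, Y. Liao and J. Yao, *Power enhancement in high-dimensional cross-sectional tests*, Econometrica **83** (2015), 1497–1541.

[8] L. J. Gleser and I. Olkin, Linear models in multivariate analysis, in *Essays in Probability and Statistics*, 267–292, University of North Carolina Press, Chapel Hill, 1970.

[9] W. Hoeffding, *Asymptotically optimal tests for multinomial distributions*, Ann. Math. Statist. **36** (1965), 369–401.

[10] J. Kiefer and R. Schwartz, *Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems*, Ann. Math. Statist. **36** (1965), 747–770.

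[11] A. B. Kock and D. Preinerstorfer, *Power in high-dimensional testing problems*, Econometrica **87** (2019), 1055–1069.

[12] J. I. Marden, *Admissibility of invariant tests in the general multivariate analysis of variance problem*, Ann. Statist. **11** (1983), 1086–1099.

[13] J. Marden and M. D. Perlman, *Invariant tests for means with covariates*, Ann. Statist. **8** (1980), 25–63.

[14] T. Matsuda, *Inadmissibility of the corrected Akaike information criterion*, arXiv:2211.09326.

[15] R. F. Potthoff and S. N. Roy, *A generalized multivariate analysis of variance model useful especially for growth curve problems*, Biometrika **51** (1964), 313–326.

[16] H. Yanagihara, H. Wakaki and Y. Fujikoshi, *A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large*, Electron. J. Stat. **9** (2015), 869–897.
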